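# Rademacher Contractions are stable SSM blocks: a converse to length independent generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep State-Space Models (SSMs) with stable blocks admit PAC bounds that do not grow with the sequence length, because each block is a *Rademacher Contraction* (RC). We ask which other sequence layers have this property. There are none, once a block may have infinitely many states and channels: every causal, time-invariant layer that is an RC with constant $\mu$ at all lengths is a linear time-invariant system of norm at most $\mu$, followed by a static 1-Lipschitz map. The norm is $H_2$ for finite-energy inputs and $\ell_1$ for bounded inputs. For finite-energy inputs, such a representation is already forced by a length independent PAC bound for the layer preceded by a trainable linear map of gain at most one. We also show that a linear system is an RC under every Lipschitz readout exactly when it is nuclear, and that memory decaying like $k^{-\alpha}$ guarantees the RC property exactly when $\alpha>3/2$.

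## 1 Introduction

A deep SSM alternates linear dynamical systems with nonlinear maps that act on each time step separately. Rácz, Petreczky and Daróczy [1] bound the generalization error of such models independently of the sequence length. They call a layer a $(\mu,c)$-Rademacher Contraction if it multiplies the Rademacher complexity of any set of inputs by at most $\mu$, up to an error $c/\sqrt N$. This property survives composition, and a stable linear system has it, with $\mu$ bounded by its $H_2$ or $\ell_1$ norm.

The definition mentions neither states nor linearity, so one might expect many other architectures to satisfy it. Indeed, [1] proposes extending the framework to selective models, and leaves the relation between $\mu$ and the Lipschitz constant to future work. We therefore turn their theorem around:

> *If a sequence layer is a Rademacher Contraction at every length, must it be a stable SSM block?*

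We show that it must. Our contributions are the following.

**A converse theorem.** From the RC inequality alone we construct a linear system through which the layer factors. Its norm is at most $\mu$, with no loss in the constant. For finite-energy inputs we also derive the factorization from a PAC bound, so the conclusion is not tied to one proof technique.

**The RC constant versus the Lipschitz constant.** For finite-energy inputs the two coincide exactly for blocks with one channel. In general, a block with $n$ channels approximates the layer at the optimal rate $n^{-1/2}$, uniformly in the length.

**How much stability suffices.** We determine, up to a universal factor, the largest RC constant of a block built on any given linear system with finite-energy inputs. For nonlinear layers with polynomially decaying memory we find the critical exponent $3/2$. For linear layers it is $1$.

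**Outline of the paper.** Section 2 reviews earlier work, and Section 3 states the result informally. Section 4 contains the definitions, and Section 5 the theorems with a sketch of the main proof. Section 6 gives examples. Complete proofs are in the Appendix.

## 2 Related work

**PAC bounds for SSMs.** Besides [1], bounds are known for one continuous-time linear layer [2] and for selective SSMs [3]. The latter paper also gives a lower bound for unstable state matrices. These results start from a fixed parametrization. We assume none, and derive one.

**Contraction inequalities.** The scalar contraction lemma [4], Maurer's vector version [5] and the chain rules in [6, 7] give sufficient conditions for a map to preserve complexity. The closest predecessors of our converse are two counterexamples. Maurer [5] shows that the norm of a Hilbert space is not a contraction in the present sense, by testing it on operators of norm at most one. We use a causal version of his test class. Foster and Rakhlin [8] give a related example on $\ell^\infty$. Those examples exclude particular maps. To our knowledge, the structure of a general RC has not been described.

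**Lower bounds for networks.** Spectral norm constraints alone do not give width independent bounds [9, 10]. Magen and Shamir [11] obtain lower bounds by prescribing a Lipschitz function on well separated points. We use this device at many scales at once, to match an arbitrary sequence of singular values. The exponent $2/3$ in our upper bound is familiar from covering arguments [12].

**Representation of nonlinear systems.** Boyd and Chua [13] approximate operators with fading memory by a linear system followed by a static map. They assume fading memory, whereas we deduce it from a statistical property, together with an exact representation and a norm bound.

**Summing operators.** Our separation argument is the one behind Pietsch's domination theorem [14]; see [15, 16] for nonlinear versions. The new step is that Rademacher bounds imply inequalities to which this argument applies.

## 3 Informal statement of the result

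**Learning problem.** A sample $S$ consists of $N$ independent pairs $(u_i,y_i)$, where $u_i$ is a sequence of length $T$ in $\mathbb R^{n_u}$ and $y_i\in\mathbb R$. We use the absolute loss, with true and empirical means $\mathcal L(f)$ and $\mathcal L^S_{emp}(f)$. The *gap* of a class is $\sup_f(\mathcal L(f)-\mathcal L^S_{emp}(f))$. Integrating a PAC bound of the form proved in [1] over its confidence level gives

$$\mathbb E[\mathrm{gap}]\le K/\sqrt N\qquad\text{for all }T\text{ and }N. \tag{1}$$

**SSM blocks.** An SSM is a system $s[t+1]=As[t]+Bu[t]$, $y[t]=Cs[t]+Du[t]$, started at zero. It is stable if the eigenvalues of $A$ lie in the open unit disk. A block applies a static map $g$, the readout, to each $y[t]$.

**Theorem 3.1 (Informal theorem).** *A causal, time-invariant layer that is $(\mu,c)$-RC at every length is a block whose readout is 1-Lipschitz and whose linear part has norm at most $\mu$. The linear part may be infinite-dimensional, but ordinary stable SSM blocks approximate the layer uniformly in $T$.*

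## 4 Formal problem setup

**Notation.** Throughout, $(p,q)$ is $(2,2)$ or $(\infty,1)$, the radius $r>0$ is fixed, and $\sigma_i$ are independent uniform signs.

A *past* is a finitely supported sequence $x=(x[0],x[1],\dots)$ in $\mathbb R^{n_u}$, where $x[k]$ is the input $k$ steps ago. Its scalar entries are written $x_\iota$. Let $X_p$ be the set of pasts with $\|x\|_p\le r$. For nonempty finite sets $A\subset\mathbb R^N$ and $Z\subset X_p^N$, put

$$b(A)=\mathbb E\max_{a\in A}\sum_i\sigma_ia_i,\qquad \beta_p(Z)=\mathbb E\max_{z\in Z}\Big\|\sum_i\sigma_iz_i\Big\|_p .$$

For a real function $F$, let $F(Z)=\{(F(z_i))_i:z\in Z\}$.

### 4.1 Layers and blocks

**Definition 4.1 (layer).** A layer is a function $F:X_p\to\mathbb R$. It acts on sequences of length $T$ by

$$F_T(u)[t]=F(\pi_tu),\qquad \pi_tu=(u[t],\dots,u[1],0,0,\dots).$$

These are exactly the causal maps for which prefixing zeros to the input only delays the output. Vector outputs are treated one coordinate at a time.

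A *filter* is a sequence $h=(h_\iota)$, acting on pasts by $h(x)=\sum_\iota h_\iota x_\iota$. Let $\mathcal K_p$ be the set of filters with $\|h\|_q\le1$. It is compact and metrizable under coordinatewise convergence, and $\|x\|_p=\max_{h\in\mathcal K_p}h(x)$.

**Definition 4.2 (block).** A *linear system* is a countable family $H=(h_j)$ of filters, called channels, with

$$\|H\|_q=\Big(\sum_j\|h_j\|_q^q\Big)^{1/q}<\infty .$$

A *block* is a layer $F(x)=g(Hx)$, where $Hx=(h_j(x))_j$ and $g:\ell^q\to\mathbb R$ is 1-Lipschitz.

The channels of an SSM are the rows of its impulse response $(D,CB,CAB,\dots)$. Thus $\|H\|_2$ is the $H_2$ norm. The quantity $\|H\|_1$ dominates the $\ell_1$ norm used in [1], which takes the maximum over channels instead of the sum.

**Definition 4.3 (influence).** For $p=\infty$, the influence $w_\iota(F)$ is the supremum of $|F(x)-F(y)|/|x_\iota-y_\iota|$ over $x,y\in X_\infty$ that differ only in entry $\iota$.

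Changing one entry at a time gives

$$|F(x)-F(y)|\le\sum_\iota w_\iota(F)\,|x_\iota-y_\iota| . \tag{2}$$

### 4.2 Assumptions

We work with either of two hypotheses on a layer.

**1. Rademacher Contraction [1].** The layer is $(\mu,c)$-RC at length $T$ if, for every $N$ and every set $U$ of $N$-tuples of length-$T$ inputs with $\|u_i\|_p\le r$,

$$\mathbb E\sup_{u\in U}\Big\|\sum_i\sigma_iF_T(u_i)\Big\|_\infty\le\mu\,\mathbb E\sup_{u\in U}\Big\|\sum_i\sigma_iu_i\Big\|_p+c\sqrt N . \tag{3}$$

It suffices to check finite $U$, since there are finitely many sign patterns. Let $\mu_p(F)\in[0,\infty]$ be the infimum of those $\mu$ for which (3) holds at every length with some $c=c_T$.

In [1] the definition is stated for families of maps. Every member of an RC family satisfies (3), so our necessary conditions apply to families too. They also apply to any scalar RC map $\varphi$ on inputs of one length $T$, such as a whole model with biases and pooling, through the layer $F(x)=\varphi(x[T-1],\dots,x[0])$.

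**2. Generalization behind a linear map.** Let $p=2$. Let $\mathcal F_T$ consist of the predictors $u\mapsto F_T(Wu)[T]$, where $W$ ranges over the causal linear maps of $\ell^2_T(\mathbb R^{n_u})$ to itself with operator norm at most one. Let $\kappa(F)\in[0,\infty]$ be the least constant such that

$$\mathbb E\sup_{f\in\mathcal F_T}\sum_i\sigma_if(u_i)\le\kappa(F)\,r\sqrt N$$

for all $T$, $N$ and inputs with $\|u_i\|_2\le r$. The hypothesis is $\kappa(F)<\infty$.

## 5 Main results

The norm on the right of (3) is a maximum over all filters, and the maximizer depends on both the signs and the test set. Our first lemma replaces it by one fixed average.

**Lemma 5.1 (Filter criterion).** *For a layer $F$ and $\mu\ge0$, the following are equivalent.*

(a) *At every length $T$, the layer is $(\mu,c_T)$-RC for some $c_T$.*

(b) *There is a probability measure $\lambda$ on $\mathcal K_p$ such that $b(F(Z))\le\mu\int b(h(Z))\,d\lambda(h)$ for all $N$ and all finite $Z\subset X_p^N$.*

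(c) *$b(F(Z))\le\mu\,\beta_p(Z)$ for all such $Z$.*

*In that case one may take $c_T=|F(0)|+\mu r$ for every $T$.*

By (c), the infimum defining $\mu_p(F)$ is attained when finite. The next lemma shows that the second hypothesis follows from the first, and also from a PAC bound.

**Lemma 5.2.** *We have $\kappa(F)\le\mu_2(F)$. If $|F|\le B$ and the classes $\mathcal F_T$ satisfy (1) for all finitely supported distributions with $\|u\|_2\le r$ and $|y|\le B$, then $\kappa(F)\le\sqrt{\pi/2}\,(K+B)/r$.*

**Theorem 5.3 (Main).** *Let $F$ be a layer.*

1. *If $\mu_2(F)<\infty$, then $F$ is a block with $\|H\|_2\le\mu_2(F)$.*
2. *If $\mu_\infty(F)<\infty$, then $F$ is a block with $\|H\|_1=\sum_\iota w_\iota(F)\le\mu_\infty(F)$.*
3. *If $\kappa(F)<\infty$, then on pasts with $\|x\|_2\le r/2$ the layer agrees with a block with $\|H\|_2\le2\kappa(F)$.*

*Sketch of the proof.* Apply (3) to a high Cartesian power of a test set. In the limit the additive term disappears, and the maximizing filter no longer depends on the signs. Rademacher averages add over Cartesian products, so a separation argument yields one measure $\lambda$ for all test sets. For a single sample with two possible values, criterion (b) reads

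$$|F(x)-F(y)|\le\mu\int|h(x-y)|\,d\lambda(h). \tag{4}$$

For $p=2$, the channels of $H$ are the principal components of $\lambda$. Part 3 uses the trainable map $W$ to realize many small, independent perturbations of the input. ∎

**Corollary 5.4.** *Let $\mu=\mu_p(F)<\infty$ and $\varepsilon>0$.*

1. *A finite-dimensional stable SSM of norm at most $\mu$, followed by a ReLU network, approximates $F$ within $\varepsilon$ on all of $X_p$, hence at all lengths.*
2. *Let $p=2$, and let $L$ be the Lipschitz constant of $F$. With $n$ channels the error can be made at most*
$$r\sqrt{(\mu^2-L^2)/n}+\varepsilon .$$
*For each $n$, some layer with $\mu_2(F)\le\mu$ has error at least $r\mu/\sqrt{2\pi(n+1)}$ against every function of $n$ linear channels.*
3. *For $p=2$, equality $\mu=L$ holds if and only if $F(x)=\rho(h(x))$ for one filter $h\in\ell^2$ and a Lipschitz function $\rho$.*

We now ask which blocks are RC. For a system with $\|H\|_2<\infty$, let $a_1\ge a_2\ge\dots$ be the singular values of $H:\ell^2\to\ell^2$. Then $\|H\|_2^2=\sum_ja_j^2$, and the *nuclear norm* is $\|H\|_*=\sum_ja_j\in[0,\infty]$.

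**Theorem 5.5 (Finite-energy inputs).** *Let $\|H\|_2<\infty$.*

1. *The layer $F(x)=\|Hx\|_2$ satisfies $\|H\|_2\le\mu_2(F)\le\sqrt{\pi/2}\,\|H\|_2$.*
2. *Every block on $H$ satisfies $\mu_2(F)\le\sqrt2\,\|H\|_*$.*
3. *Some block on $H$ satisfies $\mu_2(F)\ge\kappa(F)\ge\|H\|_*/240$, also when $\|H\|_*=\infty$.*

**Theorem 5.6 (Bounded inputs).** *Let $n_u=1$ and $w_0\ge w_1\ge\dots\ge0$. Every layer with $w_k(F)\le w_k$ for all $k$ satisfies*

$$\mu_\infty(F)\le\sqrt2\,\Big(\sum_kw_k^{2/3}\Big)^{3/2},$$

*and some such layer satisfies $\mu_\infty(F)\ge\frac1{960}\sum_k\sqrt{k+1}\,w_k$. In particular, the bound $w_k(F)\le(k+1)^{-\alpha}$ guarantees $\mu_\infty(F)<\infty$ if and only if $\alpha>3/2$.*

**Discussion and interpretation.** The $H_2$ and $\ell_1$ norms enter [1] as convenient upper bounds. Theorem 5.3 shows that the RC inequality forces them, even for nonlinear layers. It also shows that depth can be removed: any RC stack of layers is a single block. The readout of that block is Lipschitz, but need not be a small network.

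By Theorem 5.5(1), nothing beyond square summability can be deduced about the singular values. Parts 2 and 3 give the exact condition for all readouts to be admissible. If $H$ is nuclear, every block on it is RC. If not, some block on it violates (1), by Lemma 5.2.

Theorem 5.6 measures the cost of nonlinear dynamics. Consider a recurrence $s[t]=f(s[t-1],u[t])$ in any normed space, with $s[0]=f(0,0)=0$, a 1-Lipschitz output, and

$$\|f(s,u)-f(s',u')\|\le\gamma\|s-s'\|+|u-u'|,\qquad 0<\gamma<1 .$$

Its influences are at most $\gamma^k$. Conversely, every layer with these influences has such a realization: take the past as the state, with norm $\sum_k\gamma^k|x[k]|$. The largest RC constant of such a recurrence is therefore of order $(1-\gamma)^{-3/2}$, compared with $(1-\gamma)^{-1}$ for a linear one.

## 6 Examples

**A selective SSM.** Take two input channels $u,v$ with values in $[-1,1]$, and the basic gated recurrence of [17]:

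$$s[t]=(1-\gamma_t)s[t-1]+\gamma_tu[t],\qquad\gamma_t=\operatorname{sigmoid}(\tau v[t]),\qquad\tau>0 .$$

The derivatives $\partial s[T]/\partial u[t]$ are nonnegative and sum to at most one, and $|\partial s[T]/\partial v[t]|\le2\tau\,\partial s[T]/\partial u[t]$. So the layer is $(1+2\tau)$-Lipschitz on $X_\infty$.

Now set $v=1$ at lag $k$ and $v=-1$ afterwards. The influence of $u$ at lag $k$ is then at least $\operatorname{sigmoid}(\tau)^{k+1}$. Summing over $k$, Theorem 5.3 gives

$$\mu_\infty\ge e^{\tau}.$$

Any RC bound for this layer on bounded inputs is thus exponential in the gate weight, although its Lipschitz constant grows at most linearly.

**Pooling.** Over a window of $T$ steps, mean pooling has $\mu_\infty=1$. Max pooling has $T$ influences equal to one, so $\mu_\infty\ge T$. Softmax pooling of $u$ with scores $\tau v$ has $T$ influences equal to $e^{2\tau}/(e^{2\tau}+T-1)$, so $\mu_\infty\ge\frac12\min\{T,e^{2\tau}\}$.

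## 7 Conclusions

The Rademacher Contraction property forces the architecture it was designed for: a linear system of bounded norm followed by a static map. For finite-energy inputs, so does length independent generalization behind a trainable linear map.

Two questions remain. The bounds in Theorem 5.6 settle power laws and geometric decay, but do not match for every profile. Also, our sufficient conditions concern one layer at a time, whereas a trainable family must in addition control the constant $c$.

## Appendix A. Rademacher complexity

We use the following standard facts. The variables $G_i$ are independent standard Gaussians.

**(F1)** $b(A\times A')=b(A)+b(A')$. For $N=1$, $b(\{s,s'\})=|s-s'|/2$.

**(F2)** If $\rho$ is $L$-Lipschitz on an interval containing the entries of $A$, then $b(\rho(A))\le L\,b(A)$ [4, Lemma 26.9].

**(F3)** If $|F(x)-F(y)|^2\le\sum_jh_j(x-y)^2<\infty$ for all $x,y$, then Maurer's inequality [5] gives, with independent signs $\sigma_{ij}$,

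$$b(F(Z))\le\sqrt2\,\mathbb E\max_{z\in Z}\sum_{i,j}\sigma_{ij}h_j(z_i)\le\sqrt2\sum_j\|h_j\|_q\;\beta_p(Z).$$

The second step maximizes separately for each $j$.

**(F4)** If $A\subset[-B,B]^N$, then $\mathbb E\max_{a\in A}|\sum_i\sigma_ia_i|\le b(A)+B\sqrt N$. Indeed, let $M(\sigma)=\max_a\sum_i\sigma_ia_i$. The left side equals $b(A)+\frac12\mathbb E|M(\sigma)-M(-\sigma)|$, and $\operatorname{Var}M\le NB^2$ by the Efron–Stein inequality.

**(F5)** $\mathbb E|\sum_{i\le n}\sigma_i|\ge\sqrt{n/2}$ by Khintchine's inequality, and $b(A)\le\sqrt{\pi/2}\,\mathbb E\max_{a\in A}\sum_iG_ia_i$ by Jensen's inequality.

**(F6)** A real 1-Lipschitz function on a subset of a pseudometric space has a 1-Lipschitz extension to the whole space (McShane).

The next lemma is Pietsch's separation argument.

**Lemma A.1.** *Let $\Psi\subset C(\mathcal K_p)$ be nonempty and closed under addition, with $\min\psi\le0$ for every $\psi\in\Psi$. Then some probability measure $\lambda$ satisfies $\int\psi\,d\lambda\le0$ for all $\psi\in\Psi$.*

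*Proof.* A rational convex combination of members of $\Psi$ is a positive multiple of a member, so its minimum is at most zero. By continuity the same holds for all convex combinations. Hence $\operatorname{conv}\Psi$ misses the open convex cone of strictly positive functions. The Hahn–Banach theorem gives a nonzero functional that is nonnegative on this cone and nonpositive on $\Psi$. By the Riesz theorem it is a positive measure, which we normalize. ∎

## Appendix B. Proofs

### Proof of Lemma 5.1

**(a) ⇒ (b).** Fix a finite $Z\subset X_p^N$, and choose $T$ so that all its pasts vanish from lag $T$ on. Regard them as inputs of length $T$. Apply (3) to $Z^M$ and keep only the output at time $T$. By (F1),

$$M\,b(F(Z))\le\mu\,\beta_p(Z^M)+c_T\sqrt{MN}. \tag{5}$$

For $\tau\in\{\pm1\}^N$, put $y(\tau,h)=\max_{z\in Z}\sum_i\tau_ih(z_i)$, so that $|y|\le Nr$. Let $M_\tau$ count the groups of $N$ signs, among the $M$ groups, that equal $\tau$. Then

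$$\beta_p(Z^M)=\mathbb E\max_{h\in\mathcal K_p}\sum_\tau M_\tau\,y(\tau,h)\le M\max_{h\in\mathcal K_p}b(h(Z))+Nr\sum_\tau\mathbb E|M_\tau-2^{-N}M| .$$

The last term is $O(\sqrt M)$. Dividing (5) by $M$ and letting $M\to\infty$ gives $b(F(Z))\le\mu\max_hb(h(Z))$.

The continuous functions $\psi_Z(h)=b(F(Z))-\mu\,b(h(Z))$ therefore have minimum at most zero. By (F1), $\psi_Z+\psi_{Z'}=\psi_{Z\times Z'}$. Lemma A.1 gives (b).

**(b) ⇒ (c).** For $h\in\mathcal K_p$ we have $b(h(Z))\le\beta_p(Z)$.

**(c) ⇒ (a).** Taking $N=1$ and $Z=\{x,0\}$ shows that $F$ is bounded. For a finite set $U$ of input tuples, let $Z=\{(\pi_tu_i)_i:u\in U,\ t\le T\}$. By (F4) and (c), the left side of (3) is at most $\mu\beta_p(Z)+\sup|F|\sqrt N$. Each $\pi_t$ is linear and does not increase the norm, so (3) holds with $c=\sup|F|$.

Finally, (b) with $N=1$ is (4), which gives $\sup|F|\le|F(0)|+\mu r$. ∎

### Proof of Lemma 5.2

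For any finite set of admissible maps $W$, the set $Z=\{(\pi_TWu_i)_i\}$ satisfies $\beta_2(Z)\le\mathbb E\|\sum_i\sigma_iu_i\|_2\le r\sqrt N$. Lemma 5.1(c) gives the first claim.

For the second, fix inputs $u_1,\dots,u_n$ and sample uniformly from the pairs $(u_i,-B)$. The loss of $f$ is then $f(u)+B$. If index $i$ is drawn $N_i$ times,

$$\sqrt N\,\mathrm{gap}=\sup_f\sum_{i\le n}\sqrt N\Big(\frac1n-\frac{N_i}N\Big)f(u_i).$$

As $N\to\infty$, the coefficient vector has bounded second moments and converges in law to $((G_i-\bar G)/\sqrt n)_i$, where $\bar G$ is the mean of the $G_i$. The supremum is a Lipschitz function of this vector, so (1) implies

$$\mathbb E\sup_f\sum_i(G_i-\bar G)f(u_i)\le K\sqrt n .$$

Removing $\bar G$ costs at most $nB\,\mathbb E|\bar G|\le B\sqrt n$. Now apply (F5). ∎

### Proof of Theorem 5.3

Call a tuple of pasts $(v_1,\dots,v_m)$ *admissible* if $\sum_th(v_t)^2\le r^2/4$ for all $h\in\mathcal K_2$. Equivalently, the matrix $V$ with columns $v_t$ has operator norm at most $r/2$.

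**Lemma B.1.** *Let $x_1,\dots,x_N$ be pasts with $\|x_i\|_2\le r/2$, and let $t(i)\in\{1,\dots,m\}$. For every nonempty finite set $\mathcal V$ of admissible tuples,*

$$\mathbb E\max_{v\in\mathcal V}\sum_i\sigma_iF(x_i+v_{t(i)})\le\kappa(F)\,r\sqrt N .$$

*Proof.* Choose $T_0$ so that all pasts involved vanish from lag $T_0$ on. Write an input of length $m+T_0$ as $(a,y)$. Here $a$ comprises the first $m$ steps, and $y$ the remaining steps, read as a past. Let $a'\in\mathbb R^m$ be the first input channel of $a$. For $v\in\mathcal V$, define

$$W(a,y)=\Big(0,\ \tfrac1{\sqrt2}\,y+\tfrac{\sqrt2}{r}\,Va'\Big).$$

This map is causal, and $\|W(a,y)\|_2\le(\|y\|_2+\|a\|_2)/\sqrt2\le\|(a,y)\|_2$.

Let $u_i$ consist of an impulse of height $r/\sqrt2$ in the first channel at time $t(i)$, followed by $y=\sqrt2\,x_i$. Then $\|u_i\|_2\le r$, and the past of $Wu_i$ at the final time is $x_i+v_{t(i)}$. The claim follows from the definition of $\kappa$. ∎

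**Part 1.** Take $\lambda$ from Lemma 5.1 with $\mu=\mu_2(F)$. The form $\langle Qx,y\rangle=\mu^2\int h(x)h(y)\,d\lambda$ defines a positive operator on $\ell^2$, with trace $\mu^2\int\|h\|_2^2\,d\lambda\le\mu^2$. Let $a_1^2\ge a_2^2\ge\dots$ be its eigenvalues, with orthonormal eigenvectors $e_j$, and put $h_j=a_je_j$. Then $\|H\|_2\le\mu$. By (4) and Cauchy–Schwarz,

$$|F(x)-F(y)|^2\le\mu^2\int h(x-y)^2\,d\lambda=\|Hx-Hy\|_2^2 . \tag{6}$$

Hence $g(Hx)=F(x)$ is well defined and 1-Lipschitz. Extend it by (F6).

**Part 2.** By (4), $w_\iota(F)\le\mu\int|h_\iota|\,d\lambda$ with $\mu=\mu_\infty(F)$. Summing gives $\sum_\iota w_\iota(F)\le\mu$. Take the channels $x\mapsto w_\iota(F)x_\iota$, and use (2) and (F6).

**Part 3.** Write $\kappa=\kappa(F)$. Take finitely many pairs $x_j,y_j$ of norm at most $r/2$, and put $\delta_j=|F(x_j)-F(y_j)|/2$ and $v_j=(x_j-y_j)/2$. We claim that

$$\sum_j\delta_j^2\le4\kappa^2\Delta,\qquad\text{where }\Delta=\max_{h\in\mathcal K_2}\sum_jh(v_j)^2 . \tag{7}$$

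Discard the pairs with $\delta_j=0$, and assume that some remain. Let $\gamma=r^2/(4\Delta)$. For large $M$, put $k_j=\lceil M\delta_j\rceil$ and $N_j=\lfloor\gamma k_j^2\rfloor$.

Cut the segment $[x_j,y_j]$ into $k_j$ equal pieces. On one of them, with endpoints $\xi_j\pm v_j/k_j$, the increment of $F$ has modulus at least $2\delta_j/k_j$. In Lemma B.1, take $N_j$ samples with base point $\xi_j$, each with its own column $\pm v_j/k_j$. Every choice of signs is admissible, because $\sum_jN_jh(v_j)^2/k_j^2\le\gamma\Delta=r^2/4$. By (F1),

$$\sum_jN_j\delta_j/k_j\le\kappa r\Big(\sum_jN_j\Big)^{1/2}.$$

Dividing by $M$ and letting $M\to\infty$ gives $\gamma\sum_j\delta_j^2\le\kappa r(\gamma\sum_j\delta_j^2)^{1/2}$, which is (7).

Apply Lemma A.1 to the functions $h\mapsto\sum_j(\delta_j^2-4\kappa^2h(v_j)^2)$. This gives the inequality in (6) on the ball of radius $r/2$, with $\mu=2\kappa$. Finish as in part 1. ∎

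### Proof of Corollary 5.4

**Part 1.** Keep finitely many channels of $H$, and finitely many entries of each. The resulting system $H'$ can be made arbitrarily close to $H$, and

$$|g(Hx)-g(H'x)|\le r\|H-H'\|_q .$$

A shift register realizes $H'$. Its state matrix is nilpotent, hence stable. The set $H'X_p$ is bounded and finite-dimensional, so a ReLU network approximates $g$ uniformly on it.

**Part 2.** By (6), $a_1\ge L$. Hence $na_{n+1}^2\le\mu^2-L^2$. Since the channels are orthogonal, dropping all but the first $n$ changes $Hx$ by at most $ra_{n+1}$. Continue as in part 1.

For the lower bound, let $P$ be the projection onto $n+1$ entries, and let

$$F(x)=\mu\sqrt{\frac{2}{\pi(n+1)}}\,\|Px\|_2 .$$

Theorem 5.5(1), proved below, gives $\mu_2(F)\le\mu$. Any $n$ filters vanish at some $x=Px$ with $\|x\|_2=r$. A function of these filters takes the same value at $x$ and at $0$, so its error is at least $F(x)/2=r\mu/\sqrt{2\pi(n+1)}$.

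**Part 3.** If $\mu=L$, then $a_2=0$, and only one channel remains.

Conversely, let $F=\rho\circ h$, where we may assume $\|h\|_2=1$. Choose unit pasts $v$ with $h(v)\to1$. For $s,s'\in[-r,r]$ we have $|\rho(sh(v))-\rho(s'h(v))|\le L|s-s'|$. In the limit, $\rho$ is $L$-Lipschitz on $[-r,r]$. By (F2), criterion (b) holds with constant $L$ and $\lambda$ the point mass at $h$. Thus $\mu\le L$, and (4) gives $L\le\mu$. ∎

### A lower bound from codes

Both remaining lower bounds come from one construction. Let $\nu$ be a seminorm on pasts, and let $D_k=\{2^k,\dots,2^{k+1}-1\}$.

A *$\nu$-frame* consists of orthonormal pasts $e_1,\dots,e_d$, with $d=2^{J+1}-1$, and numbers $s_0>0$ and $s_1,\dots,s_J\ge0$, with the following property. Whenever $y\in\{0,\pm1\}^d$ has at least $2^k/4$ nonzero entries in $D_k$, we have $\nu(\sum_jy_je_j)\ge s_k$. The *value* of the frame is $\sum_k2^{k/2}s_k$.

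**Lemma B.2.** *Suppose that a $\nu$-frame exists, and let $V_\nu\in(0,\infty]$ be the supremum of the values of all $\nu$-frames. There is a function $F$ on pasts, 1-Lipschitz for $\nu$, with $\kappa(F)\ge V_\nu/60$.*

*Proof.* Fix a frame, a past $\xi$ with $\|\xi\|_2<r/2$, and $\varepsilon>0$. In Steps 1 and 2 we construct a 1-Lipschitz function with values in $[-\varepsilon,\varepsilon]$, defined on a finite set within $\nu$-distance $\varepsilon$ of $\xi$. Every extension of it will have $\kappa$ at least $1/60$ of the value of the frame. Identify the span of the frame with $\mathbb R^d$.

**Step 1: the function.** A maximal subset of $\{\pm1\}^{D_k}$ with pairwise Hamming distances at least $2^k/4$ has at least $\exp(2^k/8)$ elements, by Hoeffding's inequality. It can therefore encode $n_k=\lceil2^k/8\rceil$ bits. For a message $\theta=(\theta_k)_{k\le J}$ with $\theta_k\in\{\pm1\}^{n_k}$, let $E(\theta)\in\{\pm1\}^d$ be the concatenation of the codewords.

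Put $\bar s_k=\max_{k'\ge k}s_{k'}$, $\bar s_{J+1}=0$ and $\alpha_k=\bar s_k-\bar s_{k+1}$. Let $\Lambda=\prod_k\{1,\dots,n_k\}$ and $R=|\Lambda|$. For $l\in\Lambda$, define

$$f_l(\theta)=\sum_k\alpha_k\,\theta_k(l_k),\qquad\text{so that }|f_l|\le\bar s_0 .$$

For every mask $\omega\in\{\pm1\}^d$, with $\odot$ the entrywise product,

$$|f_l(\theta)-f_l(\theta')|\le\nu\big(\omega\odot(E(\theta)-E(\theta'))\big). \tag{8}$$

To see this, let $k$ be the least index with $\theta_k\ne\theta'_k$ and $\alpha_k>0$. If there is none, the left side vanishes. Otherwise it is at most $2\bar s_k$, and $\alpha_k>0$ forces $\bar s_k=s_k$. The right side is at least $2s_k$ by the frame property.

Since $\nu(e_1)>0$, we can choose multiples $o_{l,\omega}$ of $e_1$ so far apart that points $o_{l,\omega}+\omega\odot E(\theta)$ with different $(l,\omega)$ have $\nu$-distance at least $2\bar s_0$. Let $m$ be a large multiple of $2^d$, put $\eta=r/(4\sqrt m)$, and prescribe

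$$F\big(\xi+\eta\,o_{l,\omega}+\eta\,\omega\odot E(\theta)\big)=\eta f_l(\theta).$$

By (8), this function is 1-Lipschitz for $\nu$. For large $m$ it meets both requirements involving $\varepsilon$, and $\|\xi+\eta\,o_{l,\omega}\|_2\le r/2$.

**Step 2: its complexity.** Let $\omega_1,\dots,\omega_m$ run through all masks equally often. In Lemma B.1, use $N=mR$ samples indexed by $(t,l)$. Their base points are $\xi+\eta\,o_{l,\omega_t}$, and the columns are $v_t=\eta z_t$, where $z_t=\omega_t\odot E(\theta^t)$. Let $\mathcal V$ contain all admissible tuples of this form. Admissibility means $\|\sum_tz_tz_t^\top\|_{op}\le4m$.

Given the signs, choose $\theta^t_k(a)$ to be the sign of

$$S_{t,k,a}=\sum_{l:\,l_k=a}\sigma_{t,l},$$

with ties resolved as $+1$. The Rademacher sum for this choice is $\Gamma=\eta\sum_{t,k,a}\alpha_k|S_{t,k,a}|$. Each $S_{t,k,a}$ is a sum of $R/n_k$ signs, so (F5) gives

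$$\mathbb E\,\Gamma\ge\eta m\sqrt{R/2}\,\sum_k\alpha_k\sqrt{n_k}\ge\frac{r\sqrt N}{16}\sum_k\alpha_k2^{k/2}.$$

This choice is admissible with high probability. The messages $\theta^t$ are independent and identically distributed. Averaging over masks removes the off-diagonal entries, so $\mathbb E\sum_tz_tz_t^\top=mI$. By independence,

$$\mathbb E\Big\|\sum_tz_tz_t^\top-mI\Big\|_F^2\le md^2 .$$

Hence admissibility fails with probability at most $d^2/(9m)$. In particular, $\mathcal V$ is nonempty for large $m$.

All Rademacher sums involved have modulus at most $\eta N\bar s_0$. Restricting to $\mathcal V$ thus loses at most $2\eta N\bar s_0d^2/(9m)$ in expectation. Lemma B.1 and summation by parts give

$$\kappa(F)\ge\frac1{16}\sum_k\alpha_k2^{k/2}-O(1/m)\ge\frac{1-2^{-1/2}}{16}\sum_k2^{k/2}s_k-O(1/m).$$

Since $(1-2^{-1/2})/16>1/60$, the required bound holds for large $m$.

**Step 3: one function for all frames.** Take a sequence of frames whose values tend to $V_\nu$, and a past $e$ with $\|e\|_2\le r/2$ and $\nu(e)>0$. For $n\ge1$, apply Steps 1 and 2 to the $n$th frame with $\xi_n=2^{-n}e$ and $\varepsilon_n=2^{-n}\nu(e)/8$.

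For $n<n'$, the two finite sets have $\nu$-distance at least $4\varepsilon_n-2\varepsilon_n=2\varepsilon_n$, and the prescribed values differ by at most $2\varepsilon_n$. The union of all prescriptions is therefore 1-Lipschitz. Extend it by (F6). ∎

### Proof of Theorem 5.5

**Part 1.** The random filter $h_G=\sum_jG_jh_j$ satisfies $\mathbb E\|h_G\|_2\le\|H\|_2$, and $F(x)=\sqrt{\pi/2}\,\mathbb E|h_G(x)|$. By convexity and (F2),

$$b(F(Z))\le\sqrt{\pi/2}\;\mathbb E\,b(h_G(Z))\le\sqrt{\pi/2}\,\|H\|_2\,\beta_2(Z).$$

Lemma 5.1 gives the upper bound.

By Theorem 5.3, there is a system $H'$ with $\|H'\|_2\le\mu_2(F)$ and $\|Hx\|_2=F(x)-F(0)\le\|H'x\|_2$. Squaring and summing over the coordinate vectors, scaled by $r$, gives $\|H\|_2\le\mu_2(F)$.

**Part 2.** The singular value decomposition gives $\|Hx\|_2^2=\sum_j\tilde h_j(x)^2$ with $\|\tilde h_j\|_2=a_j$. Apply (F3) and Lemma 5.1.

**Part 3.** Assume $H\ne0$, and let $\nu(x)=\|Hx\|_2$. Restrict $H$ to pasts that vanish from lag $T$ on, and call the singular values of the restriction $a_j^T$. They converge to $a_j$ as $T\to\infty$, because $\|H\|_2<\infty$.

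For large $T$, the first $d$ right singular vectors form a frame with $s_k=\frac12\,2^{k/2}a^T_{2^{k+1}-1}$. Group the indices into the ranges

$$2^{k+1}-1\le j\le2^{k+2}-2, \tag{9}$$

each of which has $2^{k+1}$ elements. By monotonicity, the value of the frame is at least $\frac14\sum_{j\le d}a_j^T$. Hence $V_\nu\ge\|H\|_*/4$. The function from Lemma B.2 is a block on $H$ by (F6), and it satisfies $\kappa(F)\ge\|H\|_*/240$. ∎

### Proof of Theorem 5.6

Let $\Omega=\sum_kw_k^{2/3}$, and assume for the upper bound that it is finite. By (2) and Cauchy–Schwarz,

$$|F(x)-F(y)|^2\le\Omega\sum_kw_k^{4/3}\,|x[k]-y[k]|^2 .$$

Apply (F3) to the filters $h_k(x)=\Omega^{1/2}w_k^{2/3}x[k]$, whose $\ell^1$ norms sum to $\Omega^{3/2}$. Lemma 5.1 gives the upper bound.

For the lower bound, assume $w_0>0$ and let $\nu(x)=\sum_kw_k|x[k]|$. The unit impulses at lags $0,\dots,d-1$ form a frame with $s_k=\frac14\,2^kw_{2^{k+1}-2}$. Grouping as in (9),

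$$\sum_{j\le d}\sqrt j\,w_{j-1}\le4\sum_{k\le J}2^{3k/2}w_{2^{k+1}-2}=16\sum_{k\le J}2^{k/2}s_k .$$

Lemma B.2 therefore gives a layer with $w_k(F)\le w_k$ and $\kappa(F)\ge\frac1{960}\sum_k\sqrt{k+1}\,w_k$. Since $X_2\subset X_\infty$ and $\beta_\infty\le\beta_2$, Lemmas 5.1 and 5.2 give $\mu_\infty(F)\ge\mu_2(F)\ge\kappa(F)$.

For $w_k=(k+1)^{-\alpha}$, each of the two series converges exactly when $\alpha>3/2$. ∎
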